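# A $T^{2/3}$ Barrier for Incentivizing Exploration under Information Gap, and How One Message Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

A system pays myopic users to explore a linear bandit. It sees $d_v$ public features of each arm, while each user evaluates the arm through $d_x$ features that depend on her private information. When that information never changes, posting a compensation for each arm is known to give $\tilde O(\sqrt T)$ regret. We prove that this fails once it varies across users. For $d_v$ at least polylogarithmic in $T$, the minimax regret of posted compensation is $\tilde\Theta((d_xd_v)^{1/3}T^{2/3})$, even with an unlimited budget. Every exponent below $2/3$ already fails in some constant dimension. We then give a mechanism that receives one unverified message from the user, makes a single offer that she may decline, and has regret $\tilde O(\sqrt{d_xd_vT})$. This is optimal among all mechanisms. For both classes we also determine the trade-off between regret and compensation up to logarithmic factors.

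## 1 Introduction

A recommender system learns only about the items that its users try, and a myopic user has no reason to try an item for the benefit of later users. The standard monetary remedy is *posted compensation*. The system attaches a payment to each arm, and the user maximizes estimated reward plus payment (Frazier et al., 2014; Wang and Huang, 2018). If the system knows the user's estimates, it can implement any bandit algorithm this way.

Wang et al. (2021) asked what happens when the user knows more than the system. In their model the system sees features $v_a\in\mathbb R^{d_v}$. The user sees $x_a=Pv_a\in\mathbb R^{d_x}$, where the hidden matrix $P$ encodes attributes such as income or health. They showed that posted compensation achieves regret and total compensation $\tilde O(d_v\sqrt T)$. Their algorithm needs the same $P$ in every round, so that the system can fit its own reward model. But private attributes differ between users. Can money still buy efficient exploration when the system does not know whom it is paying?

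We show that the answer depends on how the money is offered. The following rates are tight up to logarithmic factors, for $d_v\gtrsim\log^6T$ and the ranges of $T$ and $r$ given in Section 4.

| Mechanisms | Minimax regret | Compensation needed for regret $r$ |
|---|---|---|
| Posted compensation | $(d_xd_v)^{1/3}T^{2/3}$ | $d_xd_vT^2/r^2$ |
| All mechanisms (one message suffices) | $\sqrt{d_xd_vT}$ | $d_xd_vT/r$ |

Our main result is the lower bound in the first row. In the worst case, no adaptive randomized way of posting payments substantially beats paying for a random arm from time to time. The bound holds for a fixed arm set and i.i.d. users from a known distribution, even if each user's private information becomes public right after her round.

The second row shows that the obstacle can be removed. The user names a distribution over arms, and the system draws one arm from it and offers a payment for that arm. We design the payment so that her best plan is a near-optimal experiment. In fixed dimension, a message of $d_v^{\Theta(1)}\log T$ bits is necessary and sufficient for $\tilde O(\sqrt T)$ regret.

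## 2 Problem Definition

**Notations and assumptions.** There are $T\ge2$ rounds. Round $t$ has a finite arm set $\mathcal A_t$ of any size, with public features $v_a\in\mathbb R^{d_v}$ satisfying $\|v_a\|\le1$. The notation $\tilde O$ hides powers of $\log T$, and $\gtrsim$ hides absolute constants.

**Assumption 1 (Varying information gap).** The user of round $t$ sees $x_{t,a}=P_tv_a$, where $P_t\in\mathbb R^{d_x\times d_v}$ has operator norm at most $1$. The system does not see $P_t$.

The pair $(\mathcal A_t,P_t)$ may depend on earlier rounds. Constant $P_t$ gives the setting of Wang et al. (2021).

**Examples of information gap.** Suppose user $t$ has a private attribute vector $z_t$, and rewards depend on products of user and item attributes. Then $x_{t,a}=z_t\otimes v_a$, which satisfies Assumption 1 when $\|z_t\|\le1$. The assumption also covers a single user whose circumstances change.

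**Reward mapping.** Arm $a$ has mean reward $f_t(a)=x_{t,a}^\top\theta^*$, where $\|\theta^*\|\le1$. Pulling $a_t$ yields $r_t=f_t(a_t)+\eta_t$, with conditionally $1$-sub-Gaussian noise. As in Wang et al. (2021), the user side runs ridge regression. Writing $x_s=x_{s,a_s}$,
$$A_t=I+\sum_{s<t}x_sx_s^\top,\qquad \hat\theta_t=A_t^{-1}\sum_{s<t}r_sx_s,\qquad \hat f_t(a)=x_{t,a}^\top\hat\theta_t .$$

**Mechanisms.** In each round the system commits to an interaction that ends with a pull $a_t$ and a payment $c_t\ge0$. The law of $(a_t,c_t)$ depends on $P_t$ only through the user's strategy. She is always free to pull any arm. She chooses a strategy maximizing $\mathbb E[\hat f_t(a_t)+c_t]$, with ties broken arbitrarily. We assume this maximum is finite and attained.

A mechanism is *posted* if it draws a list $c:\mathcal A_t\to[0,\infty)$, shows it to the user, and pays $c(a_t)$. It is a *$B$-bit mechanism* if the user first selects one of $2^B$ distributions from which the list is drawn. All distributions may depend on the past.

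**Objective.** The system wants both regret and total compensation to be small:
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f_t(a)-f_t(a_t)\Big),\qquad C(T)=\mathbb E\sum_{t=1}^Tc_t .$$

## 3 Method

We give one mechanism for each row of the table. Neither needs to observe rewards or any $P_t$.

### 3.1 Incentivized exploration with one message

For nonnegative weights $p$ on $\mathcal A_t$, let $\Sigma_p=\sum_ap(a)v_av_a^\top$. Given $\gamma>0$, define
$$\Phi(p)=\frac1\gamma\log\det(I+T\Sigma_p),\qquad c(p,a)=\int_0^1\partial_a\Phi(sp)\,ds. \tag{1}$$
The function $\Phi$ is a regularized form of the log-determinant barrier of Foster et al. (2020). The numbers $c(p,a)$ are its Aumann–Shapley prices (Aumann and Shapley, 1974).

> **Algorithm 1: Ask, then offer.** Input: $\gamma$. In each round:
> 1. The user names a distribution $p$ on $\mathcal A_t$.
> 2. The system draws $a\sim p$ and offers $c(p,a)$ for arm $a$ and nothing for other arms.
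> 3. The user pulls any arm she likes.

A user might name one distribution while planning to decline some of its draws. The next lemma shows that this gains her nothing.

**Lemma 1.** *Let $\mathcal U(q)=\sum_aq(a)\hat f_t(a)+\Phi(q)$. A strategy whose pulled arm has law $q$ earns at most $\mathcal U(q)$. Naming $q$ and accepting the offer earns exactly $\mathcal U(q)$. Hence, under every best response, the law of $a_t$ maximizes $\mathcal U$.*

*Proof.* The derivative $\partial_a\Phi(p)=\frac T\gamma v_a^\top(I+T\Sigma_p)^{-1}v_a$ is nonnegative and nonincreasing in each coordinate of $p$. The same therefore holds for $c(p,a)$. Since $\Phi(0)=0$, we have $\sum_ap(a)c(p,a)=\Phi(p)$, which proves the second claim.

Now suppose the user names $p$. Let $p'(a)$ be the probability that $a$ is both offered and pulled. Then $p'\le p$ and $p'\le q$, so her expected payment is
$$\sum_ap'(a)c(p,a)\le\sum_ap'(a)c(p',a)=\Phi(p')\le\Phi(q).$$
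Concavity of $\Phi$ extends the bound to a random choice of $p$. ∎

### 3.2 Incentivized exploration with posted compensation

By Kiefer and Wolfowitz (1960), there is a distribution $\pi_t$ on $\mathcal A_t$ such that
$$\max_a\langle w,v_a\rangle^2\le d_v\,\mathbb E_{a\sim\pi_t}\langle w,v_a\rangle^2\quad\text{for all }w. \tag{2}$$

For $\sigma\in(0,1]$, we also partition $\mathcal A_t$ into $N=\lceil(5/\sigma)^{d_v}\rceil$ cells, some possibly empty. Any two arms $a,a'$ in one cell satisfy $|\langle w,v_a-v_{a'}\rangle|\le\sigma\max_b|\langle w,v_b\rangle|$ for all $w$. Such a partition exists by the volume bound for covering the unit ball $\operatorname{conv}\{\pm v_a\}$ in its own norm.

> **Algorithm 2: Random posted offers.** Input: $\mu\in(0,1/2]$, and optionally $(\sigma,\gamma)$. In each round:
> 1. With probability $\mu$, draw $a\sim\pi_t$ and offer $Z$ for it, where $\Pr(Z>z)=\min\{1,16/z^2\}$.
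> 2. Otherwise, if $(\sigma,\gamma)$ is given, draw a uniform cell and offer $Z\in[0,5]$ for each of its arms, where $\Pr(Z>z)=N/(N+\gamma z)$ for $0\le z<5$. If it is not given, offer nothing.

**Discussion.** Algorithm 1 randomizes *after* the message, and this order matters. If all randomness were revealed first, the user would in effect face the posted list $a\mapsto\sup_{\text{message}}c(\text{message},a)$. Theorem 3 below would then apply.

## 4 Analysis

We give upper bounds first and then matching lower bounds. Complete proofs are in Appendix A.

### 4.1 Regret and compensation upper bounds

Let $\mathcal E=2+2d_x\log(1+T)$. The upper bounds use ridge regression only through the following standard estimate, in the style of Azoury and Warmuth (2001).

**Lemma 2.** *Under any mechanism, $\mathbb E\sum_t(f_t(a_t)-\hat f_t(a_t))^2\le\mathcal E$, and $\mathbb E\|\hat\theta_t-\theta^*\|^2\le\mathcal E$ for every $t\le T$.*

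**Theorem 1 (One message).** *Algorithm 1 satisfies*
$$R(T)\le\frac{(d_v+1)T}{\gamma}+\gamma\mathcal E,\qquad C(T)\le\frac{d_vT\log(1+T)}{\gamma}.$$

For any $r\ge2\sqrt{(d_v+1)\mathcal ET}$, the choice $\gamma=r/(2\mathcal E)$ gives regret at most $r$ and compensation $\tilde O(d_xd_vT/r)$.

**Theorem 2 (Posted compensation).**

*(i) Without $(\sigma,\gamma)$, Algorithm 2 satisfies $R(T)\le2\mu T+2\sqrt{d_v\mathcal ET/\mu}$ and $C(T)\le8\mu T$.*

*(ii) For fixed $d_x,d_v$ and suitable $(\mu,\sigma,\gamma)$, both $R(T)$ and $C(T)$ are $\tilde O(T^{2/3-2/(9d_v+12)})$.*

For $4(d_v\mathcal E)^{1/3}T^{2/3}\le r\le T$, the choice $\mu=16d_v\mathcal ET/r^2$ in (i) gives regret at most $r$ and compensation $\tilde O(d_xd_vT^2/r^2)$.

### 4.2 Regret and compensation lower bounds

In this subsection an *instance* has a fixed arm set, i.i.d. matrices $P_t$, and standard Gaussian noise. The system may know the whole instance and may observe $P_t$ as soon as round $t$ ends. We write $K$ for a sufficiently large absolute constant. Throughout, we assume $d_x\ge2$ and $T\ge Kd_x^3d_v\log T$.

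**Theorem 3 (Lower bound for posted compensation).** *Let $k\ge2$ be an integer with $d_v\ge Kk^6$, and put $\Lambda=(kT^{1/k})^K$.*

*(i) There is an instance on which every posted mechanism, however much it pays, has*
$$R(T)\ge(d_xd_v)^{1/3}T^{2/3}/\Lambda .$$

*(ii) For each $r$ with $\sqrt{d_xd_vT}\le r\le T/(\Lambda\sqrt{d_x})$, there is an instance on which every posted mechanism with $R(T)\le r$ has*
$$C(T)\ge d_xd_vT^2/(\Lambda r^2).$$

Taking $k=\lceil\log T\rceil$ makes $\Lambda$ polylogarithmic, so both parts match Theorem 2(i).

The proof uses two lemmas. The first supplies the geometry of the arm set.

**Lemma 3.** *For integers $k,M\ge2$ there are a finite set $X$, a map $\phi$ from $X$ to the unit ball of $\mathbb R^{d_0}$ with $d_0=O(k^6)$, and a number $\omega\ge(kM^{1/k})^{-O(1)}$ with the following property. For each $b\in X$ there are functions $U_b,G_b:X\to[0,1]$, each of the form $\langle w,\phi(\cdot)\rangle$ with $\|w\|\le1$, such that:*

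*(a) $G_b(b)=0$ and $U_b(b)\ge\omega$, while $\omega U_b(y)\le G_b(y)\le U_b(y)$ for $y\ne b$;*

*(b) every $S\subseteq X$ with $|S|>|X|/M$ contains $b,b'$, possibly equal, with $U_b(b')=U_{b'}(b)\le M^{-3}$.*

For a user of type $b$, the function $U_b$ will measure how informative an arm is, and $G_b$ how much reward it loses. By (a), arm $b$ is her only source of free information.

The second lemma says that low regret requires information from users who would rather not supply it. Let $m=d_x-1$ and $h=(K_1\log T)^{-1/2}\le1/4$, where $K_1$ is an absolute constant. Fix $\varepsilon,\kappa>0$ and an arm set in which every $v_a$ has first coordinate $1/2$.

A *population* is a finitely supported distribution over pairs of functions $g,u:\mathcal A\to[0,h]$. Each function has the form $\langle w,v_a\rangle$ with $\|w\|\le1/2$, and each pair satisfies:

- **(P1)** $g(a)\le u(a)$ whenever $u(a)>0$;
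- **(P2)** some arm has $g(a)=u(a)=0$;
- **(P3)** some arm has $\varepsilon u(a)-g(a)/2\ge\varepsilon\kappa$.

A population defines an instance with $\theta^*=(1/2,\varepsilon,\dots,\varepsilon)$, with coordinates indexed $0,\dots,m$. With probability $1/2$, the user is a *calibration user* with $x_a=\mathbf e_0/2$ for every arm. Otherwise she has a uniform group $i\in[m]$, an independent pair $(g,u)$, and
$$x_a=-g(a)\,\mathbf e_0+u(a)\,\mathbf e_i .$$

Call a round of group $i$ *pessimistic* if $\hat\theta_{t,0}\in[1/4,3/4]$ and $\hat\theta_{t,i}\le-\varepsilon$. This event is determined by the past and by $i$, so it is independent of the current pair $(g,u)$. Put
$$\mathcal I=\mathbb E\sum_{t\text{ pessimistic}}u_t(a_t)^2,\qquad \Gamma=\mathbb E\sum_{t\text{ pessimistic}}g_t(a_t).$$

**Lemma 4.** *There are absolute constants $K_1,K_2\ge48$ and $\chi\in(0,1)$ such that, if $\kappa^{-1}\sqrt{K_2m/T}\le\varepsilon\le1/(4\sqrt m)$, every mechanism satisfies*
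$$\frac{R(T)}{\varepsilon\kappa T}+\frac{\varepsilon^2\mathcal I}{m}\ge\chi,\qquad C(T)\ge\frac\Gamma4,\qquad R(T)\ge\frac\Gamma2-\varepsilon T .$$

*Proof sketch of Theorem 3.* A pessimistic user of type $b$ pulls arm $b$ only if it pays more than every arm $y$ with $U_b(y)\approx0$. By Lemma 3(b), one list can arrange this for at most a $1/M$ fraction of the types. Almost all information must therefore come from arms that lose reward.

We use $n\approx d_v/d_0$ copies of $X$, only one of which is informative for each user. This multiplies the loss per unit of information by $n$. Up to powers of $\kappa$ and $\omega$, Lemma 4 then gives regret at least $\min\{\varepsilon T,\,mn/\varepsilon^2\}$. Balancing the two terms gives $(mn)^{1/3}T^{2/3}$. ∎

**Example.** The obstruction already appears for arms $y\in\{\pm1\}^k$ whose features are the monomials of degree at most three. Take $U_b(y)\propto\langle b,y\rangle^2$ and $G_b(y)\propto\langle b,y\rangle^2(k-\langle b,y\rangle)$. A pessimistic user of type $b$ pulls $b$ only if it pays more than every arm orthogonal to it. So the types who pull their own arm include no orthogonal pair. When $4$ divides $k$, such a set has density $2^{-\Omega(k)}$ (Frankl and Rödl, 1987). Lemma 3 makes the density arbitrarily small while keeping the dimension fixed.

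**Theorem 4 (Lower bound for all mechanisms).** *Let $d_v\ge K$.*

*(i) There is an instance on which every mechanism has $R(T)\ge\sqrt{d_xd_vT}/K$.*

*(ii) For each $r$ with $\sqrt{d_xd_vT}\le r\le T/(K\sqrt{d_x\log T})$, there is an instance on which every mechanism with $R(T)\le r$ has $C(T)\ge d_xd_vT/(Kr)$.*

The next two results concern fixed dimensions and $T\to\infty$. The first follows from Theorem 2(ii) and Theorem 3(i) with $k=\lfloor(d_v/K)^{1/6}\rfloor$.

**Corollary 1 (Fixed dimension).** *For sufficiently large $d_v$, the minimax regret of posted compensation lies between $T^{2/3-O(d_v^{-1/6})}$ and $T^{2/3-\Omega(1/d_v)}$.*

**Corollary 2 (Message length).** *For sufficiently large $d_v$, a $B$-bit mechanism with worst-case regret $\tilde O(\sqrt T)$ needs $B=\Omega(d_v^{1/6}\log T)$. Conversely, $B=O(d_v\log T)$ bits suffice for regret and compensation $\tilde O(\sqrt{d_xd_vT})$.*

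## 5 Related Work

Incentivized exploration began with Kremer et al. (2014), who use information rather than money, and Frazier et al. (2014), who use payments. Wang and Huang (2018) gave frequentist bounds for payments, and Chen et al. (2018) showed that diverse users can make exploration cheap.

The closest works are Wang et al. (2021) and Agrawal and Tulabandhula (2020). The former treats constant $P_t$. The latter uses random posted payments with hidden user contexts and a separate parameter for each arm, which corresponds to $v_a=\mathbf e_a$. Its $\sqrt T$ bounds grow polynomially with the number of arms. Theorem 3 shows that, for posted payments, the number of arms cannot be replaced by any function of the feature dimensions. Immorlica et al. (2019) and Hu and Duan (2025) study private types without payments.

A gap between $T^{2/3}$ and $\sqrt T$ also occurs in pay-per-click auctions (Babaioff et al., 2009; Devanur and Kakade, 2009; Babaioff et al., 2010). There the lower bound concerns deterministic mechanisms and long-lived bidders. Ours concerns myopic users and allows arbitrary randomization of the list. The advantage of priced lotteries over item prices is known in revenue maximization (Briest et al., 2010).

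A random list acts as a perturbation of the user's objective, whereas $\Phi$ acts as a regularizer. Hofbauer and Sandholm (2002) showed that some regularizers are not exactly reproduced by any perturbation. Lévy et al. (2026) and Wei (2026) obtain $\sqrt T$ regret in adversarial linear bandits by perturbation, for a learner who holds the estimate.

Several tools are borrowed. Given Lemma 1, the regret calculation for Theorem 1 follows Foster et al. (2020). The cell offers imitate inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Theorem 4 uses cyclic monotonicity (Rochet, 1987). Lemma 3 uses the Fourier form of Hoffman's bound (see Bachoc et al., 2014). Unlucky noise that makes myopic users pessimistic also drives the lower bounds of Banihashem et al. (2023).

## 6 Conclusions and Future Work

When private information varies across users, posted compensation has worst-case regret of order $T^{2/3}$. One message followed by a random offer restores the $\sqrt T$ rate. In both cases we determined the dependence on the two dimensions and the trade-off with compensation, up to logarithmic factors.

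The lower bounds rely on varying $P_t$ and on users who follow the ridge estimate. The exact exponent in each fixed dimension remains open, as does the exact power of $d_v$ in the message length. It would also be useful to characterize the arm sets on which posted compensation suffices.

## A Proof Details

### Proof of Lemma 2

Put $V_t=\|\hat\theta_t-\theta^*\|_{A_t}^2$, $\delta_t=x_t^\top(\hat\theta_t-\theta^*)$ and $w_t=\|x_t\|^2_{A_t^{-1}}\le1$. In round $t$, the vector $A_t(\hat\theta_t-\theta^*)$ increases by $\eta_tx_t$. The Sherman–Morrison formula therefore gives
$$V_{t+1}=V_t+\frac{2\eta_t\delta_t+\eta_t^2w_t-\delta_t^2}{1+w_t}.$$
The noise has conditional mean zero and variance at most one. Also $V_1\le1$ and
$$\sum_t\frac{w_t}{1+w_t}\le\sum_t\log(1+w_t)=\log\det A_{T+1}\le d_x\log(1+T).$$
Hence $\mathbb EV_t+\frac12\mathbb E\sum_{s<t}\delta_s^2\le\mathcal E/2$ for all $t\le T+1$. Both claims follow, since $A_t\succeq I$. ∎

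In the next two proofs we condition on the past and on $(\mathcal A_t,P_t)$. Write $e(a)=f_t(a)-\hat f_t(a)=\langle z,v_a\rangle$, where $z=P_t^\top(\theta^*-\hat\theta_t)$. Let $D_t$ be the conditional mean of $e(a_t)^2$, and let $a^*$ maximize $f_t$. Lemma 2 gives $\mathbb E\sum_tD_t\le\mathcal E$ and $\mathbb E\|z\|^2\le\mathcal E$.

### Proof of Theorem 1

Let $q$ be the law of $a_t$, and let $H=\Sigma_q+I/T$. By Lemma 1, the derivative of $\mathcal U$ at $q$ toward the point mass on $a^*$ is nonpositive. Since $\operatorname{tr}(H^{-1}\Sigma_q)\le d_v$, this gives
$$\hat f_t(a^*)-\mathbb E_q\hat f_t\le\frac{d_v-\|v_{a^*}\|^2_{H^{-1}}}{\gamma}. \tag{3}$$
By Cauchy–Schwarz and the AM–GM inequality,
$$e(a^*)\le\frac{\|v_{a^*}\|^2_{H^{-1}}}\gamma+\frac\gamma4\Big(D_t+\frac{\|z\|^2}T\Big),\qquad -\mathbb E_qe\le\frac1\gamma+\frac\gamma4D_t .$$
Adding the three inequalities bounds the regret of the round by $(d_v+1)/\gamma+\gamma D_t/2+\gamma\|z\|^2/(4T)$. Summing over $t$ gives the regret bound. By Lemma 1, the expected payment in each round is at most $\Phi(q)\le d_v\log(1+T)/\gamma$. ∎

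### Proof of Theorem 2

Let $s=\max_a|e(a)|$. Any two values of $\hat f_t$ differ by at most $2+2s\le4\max\{1,s\}$. An offer in step 1 is therefore accepted with probability at least $\max\{1,s\}^{-2}$. By (2),
$$D_t\ge\mu\min\{1,s\}^2/d_v. \tag{4}$$

**(i)** With no offer the user is greedy, and her regret is at most $2\min\{1,s\}\le2\sqrt{d_vD_t/\mu}$. Step 1 adds at most $2\mu$ to the expected regret of the round, and its offer has mean $8$. Summing over $t$ and applying Cauchy–Schwarz proves (i).

**(ii)** If $s>1$, then (4) bounds the regret of the round by $2\le2d_vD_t/\mu$.

Suppose $s\le1$, and let $\Delta=\max\hat f_t-\hat f_t(a^*)\le4$. The user pulls an arm in the cell of $a^*$ whenever that cell is drawn and $Z>\Delta$. This has probability at least $1/(2(N+\gamma\Delta))$. Every arm $a$ in that cell has $e(a)\ge e(a^*)-\sigma s$. Hence
$$e(a^*)\le\sigma s+\sqrt{2(N+\gamma\Delta)D_t}\le\sigma\sqrt{d_vD_t/\mu}+N/\gamma+\Delta+\gamma D_t .$$
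The regret of the round equals $e(a^*)-\Delta+[\max\hat f_t-\hat f_t(a_t)]-e(a_t)$, and the bracket is at most $c_t$. Summing gives
$$R(T)\le C(T)+\sqrt{T\mathcal E}+\sigma\sqrt{d_vT\mathcal E/\mu}+NT/\gamma+\gamma\mathcal E+2d_v\mathcal E/\mu .$$
Computing the means of the offers gives $C(T)\le8\mu T+(NT/\gamma)\log(1+5\gamma/N)$.

Take $\sigma=T^{-1/(3d_v+4)}$, $\mu=\frac12T^{-(d_v+2)/(3d_v+4)}$ and $\gamma=\sqrt{NT}$. For fixed dimensions, every term is then $\tilde O(T^{(2d_v+2)/(3d_v+4)})$, which is the stated rate. ∎

### Proof of Lemma 3

**Step 1: a positive definite measure on a cubic curve.** Van der Corput's lemma (Stein, 1993, Chapter VIII, §1) gives an absolute constant $K_3$ such that
$$\Big|\int_0^1\cos(az+bz^3)\,dz\Big|\le K_3(|a|+|b|)^{-1/3}. \tag{5}$$
Here one uses the first-derivative test if $|a|\ge6|b|$, and the third-derivative test otherwise. Let $L=\max\{6,16K_3\}$ and
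$$\psi(\xi,\tau)=\frac1L\int_0^1\cos(\xi z+\tau z^3)\,z^{1/L-1}dz .$$
We claim that
$$0\le\psi(\xi,\tau)\le2|\tau|^{-1/(3L)}\quad\text{for all }\xi,\tau. \tag{6}$$

Let $z_*$ be the largest $z\in(0,1]$ with $|\xi|z+|\tau|z^3\le1$. The interval $[0,z_*]$ contributes between $\frac12z_*^{1/L}$ and $z_*^{1/L}$ to $\psi$.

If $z_*<1$, put $\Psi(z)=\int_0^z\cos(\xi y+\tau y^3)\,dy$. Rescaling (5) gives $|\Psi(z)|\le K_3z(z_*/z)^{1/3}$ for $z\ge z_*$. Integration by parts then bounds the absolute contribution of $[z_*,1]$ by
$$\frac{K_3}L\Big(z_*^{1/3}+z_*^{1/L}+z_*^{1/3}\int_{z_*}^\infty z^{1/L-4/3}dz\Big)\le\frac{8K_3}Lz_*^{1/L}\le\frac12z_*^{1/L}.$$
Since $z_*\le|\tau|^{-1/3}$, this proves (6).

**Step 2: an unavoidable difference.** Put $\rho=(24M^{1/k})^{-3L}$. For $s=(s_0,\dots,s_k)$, define
$$\beta(s)=s_0-\sum_{i=1}^ks_i^3,\qquad F(s)=(\beta(s)^2-\rho^2)^2 .$$
The function $F$ is even and nonnegative, and $F(0)=\rho^4$. We claim that every measurable $S\subseteq[0,1]^{k+1}$ of volume greater than $1/M$ contains points $y,y'$ with $F(y-y')=0$.

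Draw $s_1,\dots,s_k$ independently and symmetrically about zero, with $|s_i|$ having density $z^{1/L-1}/L$ on $(0,1]$. Set $s_0=\sum_{i\ge1}s_i^3\pm\rho$, with an independent fair sign. Then $F(s)=0$ always, and
$$\varphi(\xi):=\mathbb E\,e^{\mathrm i\langle\xi,s\rangle}=\cos(\rho\xi_0)\prod_{i=1}^k\psi(\xi_i,\xi_0).$$
By (6), this can be negative only when $|\xi_0|>1/\rho$. Hence $\varphi\ge-(2\rho^{1/(3L)})^k=-12^{-k}/M$ everywhere.

Place $S$ in the torus with period $k+3$ in coordinate $0$ and period $3$ in the other coordinates. Its density there is $\alpha=\operatorname{vol}(S)/(3^k(k+3))$. Since $|s_0|\le k+1$ and $|s_i|\le1$, two points of $S$ that differ by $s$ in the torus also differ by $s$ in $\mathbb R^{k+1}$.

Suppose $S$ contains no pair as claimed, and let $y$ be uniform on the torus. Parseval's identity gives
$$0=\Pr(y\in S,\ y+s\in S)=\sum_\xi|\widehat{1_S}(\xi)|^2\varphi(\xi)\ge\alpha^2-\alpha\,12^{-k}/M .$$
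Thus $\operatorname{vol}(S)\le(k+3)4^{-k}/M\le1/M$, which proves the claim.

**Step 3: discretization.** On $[-1,1]^{k+1}$, the function $F$ is $12(k+1)^4$-Lipschitz in the sup norm. Let $H=12(k+1)^4M^3$. Tile $[0,1]^{k+1}$ by cubes of side $1/H$, and let $X$ be the set of their centers. Apply Step 2 to a union of cubes. It shows that every $S\subseteq X$ with $|S|>|X|/M$ contains $b,b'$ with $F(b-b')\le M^{-3}$.

**Step 4: features.** Let $q=\lceil H^{1/k}\rceil=O(M^{3/k})$ and $k'=k(k+1)$. Since $|X|\le q^{k'}$, there is an injection $\ell:X\to\frac1{q\sqrt{k'}}\{1,\dots,q\}^{k'}$. For $y\ne b$, it satisfies $1/(k'q^2)\le\|\ell(y)-\ell(b)\|^2\le1$. For a normalizing constant $Z\ge1$, define
$$U_b(y)=F(y-b)/Z,\qquad G_b(y)=U_b(y)\,\|\ell(y)-\ell(b)\|^2 .$$

Both functions $\beta(y-b)\pm\rho$ are linear forms in
$$\phi_1(y)=\Big(1,\ y_0-\sum_{i\ge1}y_i^3,\ y_1,\dots,y_k,\ y_1^2,\dots,y_k^2\Big).$$
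Both $1$ and $\|\ell(y)-\ell(b)\|^2$ are linear forms in $\phi_2(y)=(1,\ell(y),\|\ell(y)\|^2)$. Since $F=(\beta-\rho)^2(\beta+\rho)^2$, the functions $ZU_b$ and $ZG_b$ are linear forms in $\phi_1^{\otimes4}\otimes\phi_2$. This vector has dimension $d_0=(2k+2)^4(k'+2)$.

All these feature and coefficient vectors have norm $k^{O(1)}$. Let $\phi$ be $\phi_1^{\otimes4}\otimes\phi_2$ divided by its largest norm on $X$. Then some $Z=k^{O(1)}$ makes all coefficient norms at most $1$. Property (a) holds with $\omega=\min\{\rho^4/Z,\ 1/(k'q^2)\}$. Property (b) follows from Step 3 and the evenness of $F$. ∎

### Proof of Lemma 4

The instance is valid because $\|\theta^*\|^2\le1/4+1/16$ and $\|P_t\|\le1$.

In a pessimistic round, $\hat f_t\le-g/4$, and (P2) guarantees the user utility at least $0$. So her expected payment is at least $\mathbb Eg(a_t)/4$. Also by (P2), her regret is at least $g(a_t)/2-\varepsilon$. This proves the last two inequalities. It remains to prove the first.

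**The noise.** Abbreviate $u_t=u_t(a_t)$ and $g_t=g_t(a_t)$. Let $Q_i$ be the running sum of $u_t^2$ over the rounds of group $i$. Take independent standard Brownian motions $W_1,\dots,W_m$. In a round of group $i$ with $u_t>0$, generate the noise as
$$\eta_t=\big(W_i(Q_i+u_t^2)-W_i(Q_i)\big)/u_t ,$$
and use fresh Gaussians in all other rounds. By the Markov property, $\eta_t$ is conditionally standard Gaussian, so the process has the correct law.

Row $i$ of the ridge equations now reads
$$(1+Q_i)\hat\theta_{t,i}=\varepsilon Q_i+W_i(Q_i)+\big(\hat\theta_{t,0}-\tfrac12\big)\sum_su_sg_s, \tag{7}$$
where $s$ ranges over the earlier rounds of group $i$. By (P1), this sum lies in $[0,Q_i]$.

Let $E_i$ be the event that $W_i\le-10/\varepsilon$ throughout $[\varepsilon^{-2},3\varepsilon^{-2}]$. By Brownian scaling, its probability is an absolute constant $p_0>0$.

**A likely event.** Let $t_0=\lfloor m/(h\varepsilon)^2\rfloor$. We have $t_0\le T$, because (P3) implies $\kappa\le h$. Let $E$ be the event that all of the following hold:

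1. The first $t_0$ rounds include at least $t_0/4$ calibration users and at most $t_0/m$ users of each group.
2. Each group $i$ has $N_i\ge T/(4m)$ users in total.
3. For all $t$, $\|\hat\theta_t-\theta^*\|_{A_t}\le1+\sqrt{d_x\log(T(1+T))}$.

Item 3 fails with probability at most $1/T$, by Theorem 2 of Abbasi-Yadkori et al. (2011). Since $t_0/m\ge K_1\log T$, Chernoff bounds give the same for items 1 and 2 together when $K_1$ is large. As $T\ge K_2$, a large $K_2$ ensures $\Pr(E\cap E_i)\ge p_0/2$.

On $E$, we have $Q_i\le\varepsilon^{-2}$ through round $t_0$. For $t>t_0$, we have $A_t\succeq(t_0/16)\,\mathbf e_0\mathbf e_0^\top$. Hence, for large $K_1$,
$$|\hat\theta_{t,0}-\tfrac12|=O\big(\sqrt{m\log T/t_0}\big)=O\big(\varepsilon/\sqrt{K_1}\big)\le\varepsilon .$$

Now consider, on $E\cap E_i$, a round of group $i$ that starts with $Q_i\in(\varepsilon^{-2},3\varepsilon^{-2}]$. The right side of (7) is at most $2\varepsilon Q_i-10/\varepsilon\le-4/\varepsilon$, while $1+Q_i\le4\varepsilon^{-2}$. So every such round is pessimistic.

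**Two cases on $E\cap E_i$.** If $Q_i$ eventually exceeds $3\varepsilon^{-2}$, the pessimistic rounds of group $i$ have $\sum u_t^2\ge2\varepsilon^{-2}-1\ge\varepsilon^{-2}$.

Otherwise, by (P3) and Cauchy–Schwarz, the regret of group $i$ is at least
$$\varepsilon\kappa N_i-\sqrt{3N_i}\ge\varepsilon\kappa N_i/2\ge\varepsilon\kappa T/(8m).$$
The first step uses $N_i\ge12/(\varepsilon\kappa)^2$.

Taking expectations and summing over groups gives $\frac{8m}{\varepsilon\kappa T}R(T)+\varepsilon^2\mathcal I\ge mp_0/2$. The lemma follows with $\chi=p_0/16$. ∎

### Proof of Theorem 3

**The population.** Apply Lemma 3 with $M=T$. Let $n=\lfloor(d_v-1)/d_0\rfloor-1$, so that $n\ge2$ and $n\gtrsim d_v/k^6$. The arms are the pairs $(y,l)\in X\times[n]$, and we call $l$ the *block* of the arm. The features, padded with zeros, are
$$v_{(y,l)}=\tfrac12\big(1,\ \phi(y),\ \mathbf e_l\otimes\phi(y)\big).$$
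A user's type $(b,j)$ is uniform on $X\times[n]$, and
$$g(y,l)=hG_b(y),\qquad u(y,l)=hU_b(y)\,1\{l=j\}.$$
Lemma 3(a) gives (P1). Any arm $(b,l)$ with $l\ne j$ gives (P2). The arm $(b,j)$ gives (P3) with $\kappa=h\omega$.

We consider values of $\varepsilon$ in the range
$$\kappa^{-1}\sqrt{K_2m/T}\le\varepsilon\le\sqrt\chi/(4\sqrt m). \tag{8}$$
In particular, $\varepsilon\ge1/M$.

**Peaks are rare.** Fix a list $c$. Call $(b,j)$ a *peak* if $c(b,j)>c(y,j)$ for every $y$ with $U_b(y)\le M^{-3}$. At most a $1/M$ fraction of each block consists of peaks. Otherwise, Lemma 3(b) would give peaks with $c(b,j)>c(b',j)>c(b,j)$.

**One pessimistic round.** Condition on the past, the group $i$ and the list $c$. The type is still uniform. Put
$$\tau=-\hat\theta_{t,i}\ge1/M,\qquad \nu_b(y,l)=c(y,l)-\hat\theta_{t,0}\,hG_b(y).$$
Type $(b,j)$ maximizes $\nu_b(y,l)-\tau hU_b(y)1\{l=j\}$. Call her *active* if she pulls an arm $(y,j)$ with $U_b(y)\ge1/M$.

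*Claim. If an active type $(b,j)$ pulls $(y,j)$ and $\nu_b(b,j)\ge\nu_b(y,j)$, then $(b,j)$ is a peak.*

To see this, take any $y'$ with $U_b(y')\le M^{-3}$. Optimality of her choice and $G_b\le U_b$ give
$$\begin{aligned}c(b,j)=\nu_b(b,j)&\ge\nu_b(y',j)+\tau h\big(U_b(y)-U_b(y')\big)\\&\ge c(y',j)+h\big(M^{-2}-M^{-3}-M^{-4}\big)>c(y',j).\end{aligned}$$

Now fix $b$, and suppose that $(b,j)$ is active and pulls $(y,j)$. Then $\nu_b(y,j)$ strictly exceeds every value of $\nu_b$ outside block $j$. So all maximizers of $\nu_b$ lie in block $j$, and no other type with the same $b$ is active.

Each of the $n-1$ types $(b,j')$ with $j'\ne j$ has an objective that is at most $\nu_b$ and equals $\nu_b$ on block $j$. She therefore pulls a maximizer $(y^*,j)$ of $\nu_b$. Since type $(b,j)$ weakly prefers $(y,j)$ to $(y^*,j)$, we have $U_b(y^*)\ge U_b(y)$.

If $(b,j)$ is not a peak, the claim shows that $y^*\ne b$. Lemma 3(a) then gives
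$$g(y^*,j)\ge\omega hU_b(y^*)\ge\omega\big(hU_b(y)\big)^2 .$$
So an active non-peak type who contributes $u^2$ is accompanied by $n-1$ types who each have $g\ge\omega u^2$. Inactive types have $u^2\le M^{-2}$, and peaks have probability at most $1/M$. Averaging over types gives $\mathbb Eu(a_t)^2\le2/M+\mathbb Eg(a_t)/((n-1)\omega)$. Summing over pessimistic rounds gives
$$\mathcal I\le2+\frac{2\Gamma}{n\omega}. \tag{9}$$

**Conclusion.** By (8), $2\varepsilon^2/m\le\chi/2$. Lemma 4 and (9) therefore imply
$$R(T)\ge\frac{\chi\varepsilon\kappa T}4\qquad\text{or}\qquad\Gamma\ge\frac{\chi mn\omega}{8\varepsilon^2}. \tag{10}$$
Since $\log T\le kT^{1/k}$, each of $\omega$, $\kappa$ and $mn/(d_xd_v)$ is at least $(kT^{1/k})^{-O(1)}$.

For (ii), take $\varepsilon=8r/(\chi\kappa T)$. The assumed range of $r$ gives (8). The first alternative in (10) would give $R(T)\ge2r$, so the second holds. Thus $C(T)\ge\Gamma/4\gtrsim mn\omega\kappa^2T^2/r^2$, as required.

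For (i), take $\varepsilon^3=\chi mn\omega/(32T)$. It suffices to find an instance with $R(T)\gtrsim\varepsilon\kappa T$. The upper limit in (8) holds by our assumption on $T$. If the lower limit also holds, then (10) applies. Its first alternative is what we need, and its second gives $\Gamma\ge4\varepsilon T$, hence $R(T)\ge\varepsilon T$ by Lemma 4. If the lower limit fails, then $\varepsilon\kappa T<\sqrt{K_2mT}$, and the instance of Theorem 4(i), proved independently below, suffices. ∎

### Proof of Theorem 4

Let $n=d_v-2$. Use arms $0,\dots,n$, with $v_0=\frac12(1,0,\mathbf 0)$ and $v_a=\frac12(1,1,\mathbf e_a)$ for $a\ge1$. A user's type $j$ is uniform on $[n]$, with
$$u(a)=h\,1\{a=j\},\qquad g(a)=\varepsilon h\,1\{a\ne0\}.$$
This is a population with $\kappa=h/2$.

Fix the past and the group $i$ of a pessimistic round. Under type $j$'s chosen strategy, let $q_j$ be the law of the arm, and let $w_j$ be the mean of $c_t-\hat\theta_{t,0}\,g(a_t)$. Type $j$ can copy the strategy of any type $l$, so
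$$w_j+\hat\theta_{t,i}\,h\,q_j(j)\ge w_l+\hat\theta_{t,i}\,h\,q_l(j).$$
Average over $j$ and $l$. The terms $w_j$ and $w_l$ cancel, and $\hat\theta_{t,i}<0$. Hence $\Pr(a_t=j)\le\Pr(a_t\ne0)/n$ for a uniform type $j$. It follows that $\mathcal I\le\min\{h^2T/n,\ h\Gamma/(n\varepsilon)\}$.

Put $\Delta=\varepsilon h$. Lemma 4 becomes
$$\frac{2R(T)}{\Delta T}+\frac{\min\{\Delta^2T,\ \Delta\Gamma\}}{mn}\ge\chi\qquad\text{for}\quad2\sqrt{K_2m/T}\le\Delta\le\frac h{4\sqrt m}.$$
For (i), take $\Delta^2=\chi mn/(2T)$, which gives $R(T)\ge\chi\Delta T/4$. For (ii), take $\Delta=4r/(\chi T)$, which gives $C(T)\ge\Gamma/4\ge\chi^2mnT/(32r)$. The assumptions on $d_v$, $T$ and $r$ place both choices in the required range. ∎

### Proof of Corollary 2

**Lower bound.** Repeat the proof of Theorem 3(i) with $M=2^BT$ and $n=2$. In each round, draw in advance one list for each of the $2^B$ messages, independently of the type and hidden from the user. The type is a peak of at least one of these lists with probability at most $1/T$.

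Suppose a pessimistic user is active and her type $(b,j)$ is a peak of none of them. By the claim, she pulls an arm $(y,j)$ with $y\ne b$, so her pull has $u^2\le g/\omega$. Hence $\mathcal I\le2+\Gamma/\omega$, which is (9) with $n=2$. The rest of that proof gives
$$R(T)\ge T^{2/3}\big(k(2^BT)^{1/k}\big)^{-O(1)}.$$
Take $k=\lfloor(d_v/K)^{1/6}\rfloor$. For large $d_v$, regret $\tilde O(\sqrt T)$ then forces $B=\Omega(k\log T)$.

**Upper bound.** Take $\gamma=\sqrt{d_vT/\mathcal E}$ and $\zeta=1/(\gamma T^2)$. Let the messages be the points $w$ of a $\zeta/2$-net of the ball of radius $T^2$ in $\mathbb R^{d_v}$. This uses $O(d_v\log T)$ bits. On message $w$, run Algorithm 1 with a distribution $p$ that maximizes $\sum_ap(a)\langle w,v_a\rangle+\Phi(p)$.

If $\|P_t^\top\hat\theta_t\|\le T^2$, the user can earn at least $\max\mathcal U-\zeta$ by sending the nearest net point. By Lemma 1, the law $q$ of her pull then satisfies $\mathcal U(q)\ge\max\mathcal U-\zeta$.

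Along the segment from $q$ to a point mass, the second derivative of $\mathcal U$ is at least $-4T^2/\gamma$. Considering a step of length $T^{-2}$ shows that the first derivative at $q$ is at most $\zeta T^2+2/\gamma=3/\gamma$. So (3) holds with $d_v+3$ in place of $d_v$.

By Lemma 2 and Markov's inequality, rounds with $\|P_t^\top\hat\theta_t\|>T^2$ add at most $2T\mathcal E/(T^2-1)^2\le\mathcal E$ to the regret. The rest of the proof of Theorem 1 is unchanged. ∎
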